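\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathsf{E}}
\def\calM{\mathcal{M}}
\def\eachg{\textsf{ForEach}}
\def\allg{\textsf{ForAll}}
\DeclareMathOperator{\dist}{dist}
\title{Optimal Samples for Clustering Cost Queries:\\ A One-Pass Metric Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted sample of a data set can be used to estimate the clustering cost of centroids $Q$ that are specified after the sample is drawn. Cohen, Chechik, and Kaplan showed that $O(k\epsilon^{-2})$ points give relative error $\epsilon$ for each $Q$ of size $k$, in any dimension, and sought smaller samples by adapting to the data. We determine how small the sample can be. For $k$-median and $k$-means in general metric spaces, the optimal size at confidence $1-\delta$ is the sum $\Theta(k+\epsilon^{-2}\log(1/\delta))$. We also determine the optimal oracle size for every other power of the distance.

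Our main result is a {\em metric reservoir}, which attains the bound for $k$-median and $k$-means in one pass over a stream in arbitrary order. Its only parameter is its size $s$. It stores $O(s)$ points however long the stream is, and returns an unbiased sample with positive weights. Its accuracy on a given data set is governed by the facility location cost of that data set. On every data set of bounded doubling dimension, and for all $\epsilon$, $\delta$, and cost thresholds at once, the size it needs is optimal up to a constant factor and an additive $O(\epsilon^{-2}\log(1/\delta))$.
\end{abstract}

\section{Introduction}

Clustering describes a large data set by a few representative points. The data is a set $X$ of $n$ points, with weights $w_x>0$, in a metric space $(\calM,\dist)$. We fix a power $p\geq 1$ and write $d_{xy}=\dist(x,y)^p$ and $d_{xQ}=\min_{q\in Q}d_{xq}$. The {\em cost} of a finite set of centroids $Q$ is
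\[
V(Q)=V(Q\mid X,w)=\sum_{x\in X}w_x d_{xQ}\ .
\]
The choices $p=1$ and $p=2$ give the $k$-median and $k$-means objectives.

We are interested in answering {\em cost queries} without keeping $X$. An {\em oracle of size $s$} stores a random set $S\subseteq X$ of at most $s$ points, drawn independently of the query, and estimates $V(Q)$ from the values $d_{xQ}$ for $x\in S$. It is {\em $(\epsilon,\delta)$-accurate for $Q$} if its error is at most $\epsilon V(Q)$ with probability at least $1-\delta$. The most convenient oracle is a {\em weighted sample} $(S,w')$, which answers with $V(Q\mid S,w')$. Throughout, $0<\epsilon\leq 1/4$, $0<\delta\leq 1/8$, and
\[
t=\ln(1/\delta)\ .
\]
Hidden constants depend only on $p$.

Most work on such summaries concerns {\em coresets}, which must be accurate for all $Q$ of size $k$ together \cite{HM,LS,FL,CSS,HLW,BCPSS}. This \allg\ guarantee takes $\Omega(k\epsilon^{-2})$ points in Euclidean space and $\Omega(k\epsilon^{-2}\log|\calM|)$ points in finite metric spaces \cite{CLSS}. Cohen, Chechik, and Kaplan \cite{CCK} argued that cost queries call only for the per-query, or \eachg, guarantee defined above. Their one2all construction starts from any set of centroids $M$ and provides this guarantee for every $Q$ with $V(Q)\geq C$, using a sample of expected size
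\begin{equation}\label{eq:one2all}
O\bigl(|M|\cdot\max\{1,V(M)/C\}\cdot\epsilon^{-2}t\bigr)\ .
\end{equation}
This is $O(k\epsilon^{-2}t)$ for queries of size $k$. Their goal was to use no larger a sample than the data at hand requires, and to this end they search for the $M$ that minimizes \eqref{eq:one2all}. They did not determine what size is required, either in the worst case or on a given data set.

The product of $k$ and $\epsilon^{-2}$ is inherent when points are sampled independently with inverse probability weights. Take $k$ tight, distant clusters of many points. A query that omits one cluster in effect asks for its weight, so each cluster needs about $\epsilon^{-2}$ sampled points. When good centroids $M$ are at hand, there is a familiar remedy: record the weights of their clusters, and sample only the difference between the cost of a point and that of its centroid. This device is used in the analysis of coresets \cite{FL,HLW,BCPSS} and in the quadrature of Lipschitz functions \cite{CDMR}. Relatedly, Axiotis et al.\ \cite{Ax} evaluate a loss at $k$ centroids and then draw $O(\epsilon^{-2})$ points, with probabilities that depend on that loss.

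On a stream, the centroids are not known when a point has to be kept or dropped. One-pass coreset constructions for general metric spaces \cite{FL,BFL} multiply the coreset size by a power of $\log n$. For Euclidean points on a bounded grid, the number of memory words can be made independent of $n$ \cite{CWWZ}. To our knowledge, all earlier one-pass summaries for cost queries in general metric spaces store at least order $k\epsilon^{-2}$ points.

\subsection*{Contribution Overview}

Our bounds are expressed through the function
\begin{equation}\label{eq:N}
N(\lambda)=\min_{\emptyset\neq M\subseteq X}\Bigl\{|M|+\frac{V(M)}{\lambda}\Bigr\}\ ,
\end{equation}
which is the facility location cost of the data at opening price $\lambda$, in units of $\lambda$.

For $p\leq 2$ we construct a one-pass sampler, the metric reservoir (Theorem~\ref{thm:main}). It is $(\epsilon,\delta)$-accurate for each $Q$ with $V(Q)\geq C$ once its size is of order
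\begin{equation}\label{eq:ours}
N(\epsilon^2C/t)+t\;=\;\min_{M}\Bigl\{|M|+\frac{V(M)}{C}\,\epsilon^{-2}t\Bigr\}+t\ .
\end{equation}
The product in \eqref{eq:one2all} has become a sum, and the reservoir attains the minimum without being given $M$, $C$, $\epsilon$, or $\delta$. For queries of size $k$, the bound is $O(k+\epsilon^{-2}t)$. Structure in the data can make it much smaller. For $k$-means on a fine square grid in the plane and constant $\delta$, the bound \eqref{eq:one2all} is at least of order $k\epsilon^{-2}$ for every $M$, whereas \eqref{eq:ours} is $O(\sqrt k/\epsilon)$.

We match \eqref{eq:ours} by a lower bound that holds on {\em every} data set (Theorem~\ref{thm:instance}). Apart from an additive $\epsilon^{-2}t$, the two differ by a factor $O(\beta^p)$, where $\beta$ is the padding parameter of $X$. This parameter is constant for doubling and planar metrics and is always $O(\log n)$.

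We also settle the worst case, for every power $p$ and for the relaxed metrics of \cite{CCK}, in which $d$ is only required to satisfy $d_{xy}\leq\rho(d_{xu}+d_{uy})$. For $\epsilon$ below a constant, the optimal oracle size for queries of at most $k$ centroids is as follows.
\begin{center}
\begin{tabular}{lll}
cost $d$ & optimal size & upper bound\\ \hline
$\dist^p$, $1\leq p\leq2$ & $\Theta(k+\epsilon^{-2}t)$ & Corollary~\ref{cor:k} (one pass)\\
$\dist^p$, $p>2$ & $\Theta(k+\min\{k,\epsilon^{-p}\}^{1-2/p}\,\epsilon^{-2}t)$ & Theorem~\ref{thm:centered} (offline)\\
relaxed metric, $\rho=2$ & $\Theta(k\epsilon^{-2}t)$ & one2all \cite{CCK}
\end{tabular}
\end{center}
In particular, no analysis that uses only the relaxed triangle inequality can improve on one2all.

The reservoir has two parts. A {\em router} assigns each arriving point to a group, permanently, and keeps one point per group. With fixed centroids this would be online facility location, which loses a factor $\Theta(\log n/\log\log n)$ \cite{Mey,Fot08}. We avoid the loss by letting the representative of a group move inside a shrinking ball. The idea of such a ball comes from Fotakis's memoryless algorithm \cite{Fot11}, but our groups are never closed or merged. (Permanent assignment with exactly $k$ labels is studied in \cite{MNP}.) Inside each group, a {\em sampler} moves weight between points so that the total is conserved and each expectation is unchanged. This is in the spirit of VarOpt and pivotal sampling \cite{VarOpt,Sri,GLS}. Our rule for how much weight may move, and when to stop, makes the error sub-Gaussian while two working points per group suffice. When memory fills up, we double the price and continue, as in \cite{COP}.

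Section~\ref{sec:centered} treats sampling with known centroids. Section~\ref{sec:reservoir} presents the reservoir and Section~\ref{sec:proof} proves its guarantee. Section~\ref{sec:oracle} derives the cost oracle, and Section~\ref{sec:lower} contains the lower bounds.

\section{Centered samples for clustering}\label{sec:centered}

We first work out what the known centering device yields offline. For $m\in M$, let $X_m$ be the cluster of $m$, let $W_m$ be its weight, and let $V_m=\sum_{x\in X_m}w_xd_{xm}$.

Moving each centroid to its nearest data point at most doubles the distance from any data point to the centroids. Hence a set $M\subseteq X$ of least cost among those of size at most $k$ satisfies
\begin{equation}\label{eq:discrete}
V(M)\leq 2^pV(Q)\qquad\text{whenever }|Q|\leq k\ .
\end{equation}

\begin{theorem}[Centered sampling]\label{thm:centered}
Let $z=\max\{2,p\}$ and $K=\min\{k,\epsilon^{-z}\}$. Every data set has an oracle of size $O(k+K^{1-2/z}\epsilon^{-2}t)$ that is $(\epsilon,\delta)$-accurate for each $Q$ with $|Q|\leq k$.
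\end{theorem}
\begin{proof}
Take $M$ as in \eqref{eq:discrete}; any constant approximation would do. Let $s\geq k$. From each cluster with $V_m>0$ draw $s_m=\lceil s/k+sV_m/V(M)\rceil$ points independently, with probabilities $q_x=\frac12(w_x/W_m+w_xd_{xm}/V_m)$. There are at most $3s$ draws. Store them and $M$. A draw $x\in X_m$ contributes
\[
Y=\kappa_x(d_{xQ}-d_{mQ}),\qquad \kappa_x=\frac{w_x}{s_mq_x}\ .
\]
The estimate is $\sum_mW_md_{mQ}$ plus the sum of the contributions, and it is unbiased.

Put $\lambda=V(Q)/s$ and $\phi_m=W_md_{mQ}/s_m$. Then $\kappa_xd_{xm}\leq 2V(M)/s=O(\lambda)$ and $\kappa_xd_{mQ}\leq2\phi_m$. Since $d^{1/z}$ is a metric, we have $|d_{xQ}-d_{mQ}|\leq z\,d_{xm}^{1/z}(d_{xm}^{1/z}+d_{mQ}^{1/z})^{z-1}$, and therefore
\[
|Y|=O\bigl(\lambda+\lambda^{1/z}\phi_m^{1-1/z}\bigr)\ .
\]
Also $\sum_ms_m\phi_m\leq 2^{p-1}(V(Q)+V(M))=O(V(Q))$, which with $s_m\geq s/k$ gives $\phi_m=O(k\lambda)$.

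In clusters with $\phi_m\geq\epsilon^{-z}\lambda$ we have $|Y|=O(\epsilon\phi_m)$, so their total error is always $O(\epsilon V(Q))$. In the other clusters $\phi_m=O(K\lambda)$. The squared ranges of their contributions add up to
\[
O\Bigl(s\lambda^2+\lambda^{2/z}(K\lambda)^{1-2/z}\sum_ms_m\phi_m\Bigr)=O\bigl(K^{1-2/z}V(Q)^2/s\bigr)\ .
\]
We apply Hoeffding's inequality and rescale $\epsilon$.
\end{proof}

This estimator needs $M$ before sampling begins, and it can put negative weight on the centroids. The reservoir has neither drawback.

\section{The metric reservoir}\label{sec:reservoir}

In Sections~\ref{sec:reservoir}--\ref{sec:oracle} we assume $p\leq2$, so that $\ell_{xy}=\sqrt{d_{xy}}$ is a metric. A function $f\geq0$ on $\calM$ is {\em regular} if
\[
\bigl|\sqrt{f(x)}-\sqrt{f(y)}\bigr|\leq\ell_{xy}\qquad\text{for all }x,y\ .
\]
For every $Q$, the function $x\mapsto d_{xQ}$ is regular. For a list $L$ of weighted points ({\em items}) we write $f(L)=\sum_{x\in L}w_xf(x)$, and $V(Q\mid L)$ for the cost of $Q$ on $L$. The stream lists $X$ in an arbitrary order that is fixed in advance. Arithmetic on weights and distances is exact.

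The reservoir has a size parameter $s$ and works in {\em phases}. A phase has a {\em price} $\lambda$. It reads items from a list $L$, routes each one to a group, and hands it to the sampler of that group.

\subsection{Routing}
Each group has one {\em anchor}, which is one of its items. An arriving item $x$ draws an independent exponential variable $\xi_x$ of mean $1$ and gets the radius $R_x=\sqrt{\lambda\xi_x/w_x}$. Let
\[
\tau_x=\min_y\{\ell_{xy}+R_y\}\ ,
\]
where $y$ ranges over the current anchors, and let $y$ attain the minimum. The first item has $\tau_x=\infty$ and is the anchor of the first group. For the others:
\begin{itemize}
\item[(R1)] If $R_x>\tau_x/4$, then $x$ joins the group of $y$.
\item[(R2)] Otherwise, if $\ell_{xy}+R_x\leq R_y$, then $x$ joins the group of $y$ and replaces $y$ as its anchor.
\item[(R3)] Otherwise, $x$ starts a new group and is its anchor.
\end{itemize}

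\subsection{Sampling within a group}
A sampler is either {\em empty} or holds a {\em base}, which is a point $u$ with a weight $b$, together with an open {\em round}. An item handed to an empty sampler becomes its base. Otherwise, the weight of the item is poured into the open round. A {\em piece} of weight $a$ at the point $x$ adds $a/\kappa_x$ to the {\em load} of the round, where
\[
\kappa_x=\min\{b,\lambda/d_{xu}\}\ .
\]
The load starts at $0$. At the moment it reaches $1$, the round is {\em full} and is closed. Whatever is left of the item's weight is then handed to the same sampler again.

Let a round have pieces $(x_i,a_i)$, and put $A=\sum_ia_i$. Note that $A\leq b$. The round is closed as follows.
\begin{itemize}
\item[(S1)] Select at most one piece, piece $i$ with probability $a_i/\kappa_{x_i}$. If the selected piece is at $x$, give weight $\kappa_x$ to $x$ and weight $b+A-\kappa_x$ to $u$. If none is selected, which can happen only when the round is not full, give $b+A$ to $u$.
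\item[(S2)] If the round is full, $A\geq b/8$, and $\kappa_x\geq b/4$, then {\em merge}: choose one of $x,u$ with probability proportional to these weights, make it the base with weight $b+A$, and open a new round.
\item[(S3)] Otherwise {\em release}: set aside the one or two weighted points from (S1). The sampler becomes empty.
\end{itemize}
The pieces need not be stored. When a round opens we draw a uniform number in $[0,1]$, and we keep only the piece that carries the load past this number. Nothing else depends on the number until the round is closed, so the analysis may treat (S1) as taking place then.

A merge multiplies the weight of the base by at least $9/8$. An item therefore closes finitely many rounds, and it causes at most one release.

\subsection{Phases}
We begin by holding the first $s$ points of the stream. If there are no more, we return them. Otherwise the first phase reads the list $L_0=X$, starting with the held points, at the price
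\[
\lambda_0=\frac{1}{2s}\min\{w_xd_{xy}: x\neq y\text{ held}\}\ .
\]

A phase stops when its list is exhausted, or when, after processing an item, it has $s$ groups or has made $s$ releases. All open rounds are then closed, each with a release. The {\em outcome} $L'$ of the phase consists of the released points followed by the unread items. If the list was exhausted, we return $L'$. Otherwise we say that the phase {\em overflows}. We then run a new phase on $L'$, with no groups, fresh randomness, and twice the price. Between phases and in the output, stored copies of the same point are combined by adding their weights.

\begin{theorem}[Reservoir]\label{thm:main}
Let $1\leq p\leq2$. There is an absolute constant $c$ such that the following holds for all $s\geq c$. The reservoir reads the stream once and stores $O(s)$ points and numbers at all times. It returns a set $S\subseteq X$ of at most $4s$ points, with positive weights $w'$ that have the same total as $w$ and satisfy $\E[w'_x]=w_x$ (where $w'_x=0$ for $x\notin S$).

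For every $\lambda>0$ with $s\geq cN(\lambda)$, every regular $f$, every $U\geq f(X)$, and every $\epsilon$,
\[
\Pr\bigl[\,|f(S)-f(X)|>\epsilon U\,\bigr]\leq 2\exp\Bigl(-\frac{\epsilon^2U}{c\lambda}\Bigr)+5e^{-s/c}\ .
\]
\end{theorem}

\section{Proof of the reservoir Theorem}\label{sec:proof}

We first analyze a single phase, with price $\lambda$ and a fixed list $L$. The router never looks at the samplers. We may therefore imagine that all of $L$ is routed in advance, whether or not the phase reads it to the end.

\subsection{The router makes few groups of small cost}

We use a counting fact of the kind familiar from net hierarchies: a finite set branches at only linearly many places and scales.

\begin{lemma}\label{lem:pack}
Let $P\subseteq\calM$ be finite. Consider triples $(\pi_i,\pi'_i,r_i)$, where $\pi_i,\pi'_i\in P$ and $r_i$ is an integer power of $2$. Suppose that $r_i/16\leq\ell(\pi_i,\pi'_i)\leq16r_i$ for all $i$, and that $\ell(\pi_i,\pi_j)\geq r_i/16$ whenever $i\neq j$ and $r_i=r_j$. Then there are at most $24|P|$ triples.
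\end{lemma}
\begin{proof}
Let $\nu(r)$ be the largest size of a subset of $P$ whose pairwise $\ell$-distances are at least $r$. Fix $r$ and a set $Z$ that attains $\nu(64r)$. Call a triple with $r_i=r$ {\em close} if some $z_i\in Z$ has $\ell(\pi_i,z_i)<r/64$.

Adding to $Z$ the points $\pi_i$ of the triples that are not close gives an $r/64$-separated set. For the close triples the points $z_i$ are distinct, and $r/64\leq\ell(\pi'_i,z_i)\leq17r$. So adding their points $\pi'_i$ to $Z$ also gives an $r/64$-separated set. Hence at most $2(\nu(r/64)-\nu(64r))$ triples have $r_i=r$. The sum over all powers of $2$ telescopes to at most $2\cdot12\,|P|$.
\end{proof}

A replacement (R2) cannot increase the quantity $\ell_{vy}+R_y$ of a group, for any point $v$. Just after $x$ is routed, the anchor $y$ of its group has $\ell_{xy}+R_y\leq\min\{\tau_x,4R_x\}$. So for every later item $x'$, and for the last anchor $y^*$ of the group of $x$,
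\begin{align}
\tau_{x'}&\leq\ell_{xx'}+4R_x\ ,\label{eq:r1}\\
\tau_{x'}&\leq\ell_{xx'}+R_x\quad\text{if $x$ started a group},\label{eq:r2}\\
\ell_{xy^*}&\leq\min\{\tau_x,4R_x\}\ .\label{eq:r3}
\end{align}

\begin{lemma}\label{lem:route}
Fix a set of centroids $M$ and $\sigma>0$, and put $B=|M|+V(M\mid L)/\lambda+\sigma$. With probability at least $1-2e^{-\sigma}$, there are $O(B)$ groups, and we can choose one centroid for each group so that
\[
\sum_{x\in L}w_xd_{x\,q(x)}=O(\lambda B)\ ,
\]
where $q(x)$ is the centroid chosen for the group of $x$.
\end{lemma}
\begin{proof}
{\em Number of groups.} Let $P$ consist of $M$ and the items with $R_x<16\ell_{xM}$. These events are independent and have probabilities at most $256w_xd_{xM}/\lambda$. By the Chernoff bound, $|P|=O(B)$ with probability at least $1-e^{-\sigma}$. Every item satisfies $\ell_{xP}\leq R_x/16$.

Suppose that $x$ starts a group by (R3), and let $y$ be the anchor that attains $\tau_x$. Then $R_x\leq\tau_x/4$ and $R_y\leq\tau_x$. Since (R2) did not apply, $\tau_x=\ell_{xy}+R_y<2\ell_{xy}+R_x$. Thus $3\tau_x/8\leq\ell_{xy}\leq\tau_x$. Let $r$ be the power of $2$ with $r\leq\tau_x<2r$, and let $\pi,\pi'$ be the points of $P$ nearest to $x$ and $y$. We have $\ell_{x\pi}\leq\tau_x/64<r/32$ and $\ell_{y\pi'}\leq\tau_x/16$, so $r/4\leq\ell_{\pi\pi'}\leq4r$.

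If a later item $x'$ starts a group with the same $r$, then \eqref{eq:r2} gives $\ell_{xx'}\geq r/2$. The points $\pi$ of $x$ and $x'$ are then at least $r/2-r/16$ apart. By Lemma~\ref{lem:pack} there are at most $1+24|P|$ groups.

{\em Cost.} Choose for each group the point of $M$ nearest to its last anchor $y^*$, and let $e_x=\ell_{x\,q(x)}$. Then $e_x\leq\ell_{xy^*}+\ell_{y^*M}\leq2\ell_{xy^*}+\ell_{xM}$. The items with $e_x\leq64\ell_{xM}$ contribute at most $64^2V(M\mid L)$. For any other item, $e_x\leq3\ell_{xy^*}\leq\min\{3\tau_x,12R_x\}$ by \eqref{eq:r3}. For all items define
\[
h_x=\max\{\ell_{xm}:m\in M,\ 64\ell_{xM}<\ell_{xm}\leq3\tau_x\}\ ,\qquad \alpha_x=\frac{w_xh_x^2}{64^2\lambda}\ ,
\]
with $h_x=0$ if there is no such $m$. These numbers are determined before $\xi_x$ is drawn. An item with $e_x>64\ell_{xM}$ has $e_x\leq\min\{h_x,12R_x\}$, so
\begin{equation}\label{eq:displaced}
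w_xe_x^2\leq64^2\lambda\min\{\alpha_x,\xi_x\}\ .
\end{equation}

Call $x$ a {\em hit} if $\xi_x<\alpha_x$, that is, if $R_x<h_x/64$. For a hit, let $r$ be the power of $2$ with $r\leq h_x<2r$. Let $\pi$ be the point of $M$ nearest to $x$, and let $\pi'\in M$ attain $h_x$. Then $\ell_{x\pi}<r/32$ and $r/2\leq\ell_{\pi\pi'}\leq3r$. For a later hit $x'$ with the same $r$, \eqref{eq:r1} gives $r/3\leq\tau_{x'}\leq\ell_{xx'}+r/8$. The points $\pi$ of $x$ and $x'$ are then at least $(\frac13-\frac18-\frac1{16})r>r/16$ apart. By Lemma~\ref{lem:pack}, there are never more than $24|M|$ hits.

For an exponential $\xi$ and a fixed $\alpha\geq0$,
\[
\E\Bigl[e^{\min\{\alpha,\xi\}/2}\,2^{-\mathbf 1[\xi<\alpha]}\Bigr]=\int_0^\alpha\tfrac12e^{-y/2}\,dy+e^{-\alpha/2}=1\ .
\]
The product of these factors over the items is thus a martingale, and
\[
\E\exp\Bigl(\tfrac12\sum_x\min\{\alpha_x,\xi_x\}\Bigr)\leq2^{24|M|}\ .
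\]
With probability at least $1-e^{-\sigma}$ the sum is at most $34|M|+2\sigma$. We conclude by \eqref{eq:displaced}.
\end{proof}

\subsection{The error of one phase}

A group can go through arbitrarily many rounds, and the weight of its base takes part in all of them. The next lemma shows that the errors nevertheless do not pile up.

\begin{lemma}\label{lem:mgf}
Fix the routing. Give each group a regular function, and let $f$ evaluate each item and each released point by the function of its group. With $c_1=40000$ and $|\theta|\leq1/(c_1\lambda)$, the outcome $L'$ satisfies
\[
\E\,e^{\theta f(L')}\leq\exp\bigl((\theta+c_1\lambda\theta^2)f(L)\bigr)\ .
\]
\end{lemma}
\begin{proof}
{\em One round.} Consider a round that is about to be closed. Put
\[
F=bf(u),\qquad v=\sum_ia_if(x_i),\qquad\mu=F+v,\qquad\Lambda=32\lambda\ .
\]
Let $T$ be the value of $f$ on the result, which is either the new base or the released points. Step (S1) gives piece $i$ expected weight $a_i$ and gives $u$ expected weight $b$. A merge preserves expected weights. So $\E T=\mu$.

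The result has some weight $\omega\geq0$ on $x$ and weight $b+A-\omega$ on $u$. In a release $\omega\in\{0,\kappa_x\}$, and in a merge $\omega\leq2b\leq8\kappa_x$. In both cases $\omega d_{xu}\leq8\lambda$. Regularity and Minkowski's inequality give
\[
\bigl|\sqrt T-\sqrt{(b+A)f(u)}\bigr|\leq\sqrt{8\lambda}\ .
\]
Thus $\sqrt T$ lies in a fixed interval of length $\sqrt\Lambda$, which must also contain $\sqrt\mu$. If $\mu\leq\Lambda$, it follows that $T\leq4\Lambda$. If $\mu>\Lambda$, it follows that $|T-\mu|\leq3\sqrt{\Lambda\mu}$, and Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\E e^{\psi T}\leq\exp\bigl((\psi+\tfrac92\Lambda\psi^2)\mu\bigr)\qquad\text{for all real }\psi\ .
\end{equation}
Since the load is at most $1$, we have $\sum_ia_id_{x_iu}\leq\lambda$. With $f(u)\leq2f(x_i)+2d_{x_iu}$, this gives $Af(u)\leq2v+2\lambda$. When $A\geq b/8$ we obtain $\mu\leq17v+\Lambda/2$. Hence
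\begin{equation}\label{eq:fresh}
\mu\leq34v\qquad\text{if }A\geq b/8\text{ and }\mu>\Lambda\ .
\end{equation}

{\em A potential.} Put $\gamma=\Lambda\theta^2$, $\eta=\theta+21\gamma$, and $\zeta=\theta+1161\gamma$. Then $|\eta|\leq2|\theta|$ and $4\Lambda|\eta|\leq1/2$. Define $G(y)=1+\eta y$ for $0\leq y\leq4\Lambda$, and $G(y)=e^{\eta y}$ for $y>4\Lambda$. Since $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$,
\begin{equation}\label{eq:G}
e^{\theta y}\leq e^{(\theta+5\gamma)y}\leq G(y)\leq e^{\eta y}\leq e^{\zeta y}\qquad(y\geq0)\ .
\end{equation}
Call weight {\em pending} if it has not yet been processed or is a piece of an open round. Let
\[
\Phi=e^{\theta f(\text{released})}\cdot e^{\zeta f(\text{pending})}\cdot\prod_{\text{bases }(u,b)}G(bf(u))\ .
\]
We claim that $\Phi$ is a supermartingale. By \eqref{eq:G}, making pending weight into a base does not increase it. Closing a round replaces the factor $G(F)e^{\zeta v}$ by a factor $H$, which is $G(T)$ for a merge and $e^{\theta T}$ for a release. In both cases $H\leq G(T)$. There are three cases.
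\begin{itemize}
\item $\mu\leq\Lambda$. Here $G(T)=1+\eta T$ and $G(F)=1+\eta F$. As in the analysis of pivotal sampling \cite{Sri},
\[
\E H\leq1+\eta F+\eta v\leq(1+\eta F)(1+\eta v)\leq G(F)e^{\zeta v}\ .
\]
\item $\mu>\Lambda$ and $A<b/8$. A release is certain. By \eqref{eq:hoeff} and \eqref{eq:G},
\[
\E H=\E e^{\theta T}\leq e^{(\theta+5\gamma)(F+v)}\leq G(F)e^{\zeta v}\ .
\]
\item $\mu>\Lambda$ and $A\geq b/8$. By \eqref{eq:hoeff}, \eqref{eq:fresh}, and \eqref{eq:G},
\[
\E H\leq\E e^{\eta T}\leq e^{(\eta+18\gamma)\mu}=e^{(\theta+5\gamma)(F+v)+34\gamma\mu}\leq G(F)e^{\zeta v}\ .
\]
\end{itemize}
This proves the claim. At the start $\Phi=e^{\zeta f(L)}$. At the end there are no bases, so $\Phi\geq e^{\theta f(L')}$. Finally, $\zeta\leq\theta+c_1\lambda\theta^2$.
\end{proof}

\subsection{A phase with a high enough price does not overflow}

\begin{lemma}\label{lem:overflow}
There is an absolute constant $c_2$ such that, if $s\geq c_2(|M|+V(M\mid L)/\lambda)$ for some $M$, then the phase overflows with probability at most $4e^{-s/c_2}$.
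\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:route} with $\sigma=s/c_2$, and fix a routing for which its conclusion holds. For large $c_2$ there are fewer than $s$ groups. Give a group with centroid $q$ the function $x\mapsto d_{xq}$, so that $f(L)=O(\lambda s/c_2)$. It remains to count the releases of full rounds.

Call such a release {\em wide} if $\kappa_x<b/4$, and {\em narrow} otherwise. In a wide release, $\kappa_x=\lambda/d_{xu}$ and both points have weight at least $\kappa_x$. The value of $f$ on them is at least
\[
\kappa_x(d_{xq}+d_{uq})\geq\kappa_xd_{xu}/2=\lambda/2\ .
\]
By Lemma~\ref{lem:mgf} with $\theta=1/(c_1\lambda)$, the probability of $s/4$ or more wide releases is at most
\[
\Pr[f(L')\geq\lambda s/8]\leq\exp\Bigl(\frac{2f(L)}{c_1\lambda}-\frac{s}{8c_1}\Bigr)\leq e^{-s/c_2}
\]
when $c_2$ is large.

A narrow release can occur only in a full round with $A<b/8$. The selected piece has $\E\kappa_x=A$, so by Markov's inequality such a round ends in a wide release with probability at least $1/2$. Let $n_1$ and $n_2$ count the narrow and the wide releases so far. Then $(3/2)^{n_1}2^{-n_2}$ is a supermartingale. If $n_1+n_2\geq s$ and $n_2<s/4$, its value is at least $(27/16)^{s/4}$. This has probability at most $(16/27)^{s/4}\leq e^{-s/c_2}$.
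\end{proof}

\subsection{Combining the phases}

{\em Memory.} A phase keeps at most $s$ anchors, $s$ bases, and $s$ selected pieces. It releases at most $4s$ points, counting those released when it stops. We must also store the part of its list that precedes the unread stream. This buffer has at most $4s$ points, by induction. Indeed, if a phase reads its whole buffer, the next buffer consists of its released points. If it does not, every point of the next buffer was already in the current one.

{\em Weights.} Closing a round keeps weights positive, conserves their total, and preserves their expectations. Since the total is conserved, $V(M\mid L)$ is bounded over all lists that can occur, for a fixed singleton $M$. By Lemma~\ref{lem:overflow}, once the price is large each phase is the last with probability at least $1/2$. So the reservoir halts almost surely. The weight of a point is a bounded martingale, and hence $\E[w'_x]=w_x$.

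{\em Error.} We may assume $n>s$. Let $\lambda$ now be as in the theorem, and let $M$ attain $N(\lambda)$. Since $|M|<s$, two of the first $s$ points, say $x$ and $y$, have the same nearest centroid in $M$. Therefore
\[
s\lambda\geq V(M)\geq\min\{w_x,w_y\}\,d_{xy}/2\geq s\lambda_0\ .
\]
Let $\lambda_i=2^i\lambda_0$, and let $j$ be the first index with $\lambda_j\geq\lambda$. Then $\sum_{i\leq j}\lambda_i\leq4\lambda$. Let $L_{i+1}$ be the outcome of phase $i$, with $L_{i+1}=L_i$ if the reservoir halted earlier.

We claim that for every regular $f$, every $i\leq j+1$, and $|\theta|\leq1/(16c_1\lambda)$,
\begin{equation}\label{eq:all}
\E e^{\theta f(L_i)}\leq\exp\bigl((\theta+16c_1\lambda\theta^2)f(X)\bigr)\ .
\end{equation}
Put $\theta_i=\theta$ and $\theta_h=\theta_{h+1}+c_1\lambda_h\theta_{h+1}^2$ for $h<i$. By backward induction,
\[
0\leq\theta_h-\theta\leq c_1\cdot4\lambda\cdot4\theta^2\leq|\theta|\ .
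\]
Lemma~\ref{lem:mgf}, with the same function in all groups, gives $\E e^{\theta_{h+1}f(L_{h+1})}\leq\E e^{\theta_hf(L_h)}$. The claim follows.

Apply \eqref{eq:all} to $x\mapsto d_{xM}$, with $i=j$ and $\theta=1/(16c_1\lambda)$. With probability at least $1-e^{-s/c}$,
\[
V(M\mid L_j)\leq2V(M)+16c_1\lambda s/c\ .
\]
In that case $|M|+V(M\mid L_j)/\lambda_j\leq(2+16c_1)s/c\leq s/c_2$, provided $c$ is large. By Lemma~\ref{lem:overflow}, the reservoir returns $L_{j+1}$ with probability at least $1-5e^{-s/c}$.

Finally, \eqref{eq:all} with $\theta=\pm\epsilon/(32c_1\lambda)$ and Markov's inequality give
\[
\Pr\bigl[\,|f(L_{j+1})-f(X)|>\epsilon U\,\bigr]\leq2\exp\Bigl(-\frac{\epsilon^2U}{64c_1\lambda}\Bigr)\ .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Clustering cost oracle}\label{sec:oracle}

The oracle is the sample returned by the reservoir. Its answer to $Q$ is $V(Q\mid S,w')$.

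\begin{theorem}[Adaptive size]\label{thm:oracle}
Let $1\leq p\leq2$ and $C>0$. If $s\geq2c^2N(\epsilon^2C/t)+2ct$, then for each $Q$, of any size, with probability at least $1-\delta$,
\[
|V(Q\mid S,w')-V(Q)|\leq\epsilon\max\{C,V(Q)\}\ .
\]
\end{theorem}
\begin{proof}
Take $\lambda=\epsilon^2C/(2ct)$. By \eqref{eq:N}, $N(\lambda)\leq2cN(\epsilon^2C/t)$. Theorem~\ref{thm:main} with $U=\max\{C,V(Q)\}$ bounds the failure probability by $7e^{-2t}\leq\delta$.
\end{proof}

\begin{corollary}\label{cor:k}
For $1\leq p\leq2$, a reservoir of size $O(k+\epsilon^{-2}t)$ is $(\epsilon,\delta)$-accurate for each $Q$ with $|Q|\leq k$, on every stream in every metric space.
\end{corollary}
\begin{proof}
If $n\leq k$, the sample is $X$ itself. Otherwise take $M$ as in \eqref{eq:discrete} and $C=V(M)/4>0$. Every such $Q$ has $V(Q)\geq C$, and $N(\epsilon^2C/t)\leq k+4\epsilon^{-2}t$.
\end{proof}

Note that the confidence parameter does not multiply $k$. A reservoir of size $O(k)$ already has relative error $k^{-1/2}$ at constant confidence, and constant relative error at confidence $1-e^{-k}$.

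\subsection{Computation}
Routing an item takes at most $s$ distance computations, and sampling it takes $O(1)$ more. Each doubling of the price rereads at most $4s$ stored points, using $O(s^2)$ distance computations. A query takes $O(s|Q|)$. We can extract a sample of the current prefix at any time, by closing the open rounds in a copy of the state. The guarantees then hold for that prefix.

\section{Lower bounds}\label{sec:lower}

The oracles in this section may be built with full knowledge of $X$ and may use any estimator, including signed weights, offsets, and medians. We reduce from approximate counting. The following bound is standard, and we include its proof.

\begin{lemma}\label{lem:count}
Let $1\leq h\leq a\leq\nu/8$ be integers. A procedure learns $J\cap I$, where $J\subseteq[\nu]$ is its input and $I$ is a random set, independent of $J$, with $|I|\leq\nu/2$. If it tells $|J|=a$ from $|J|=a+h$ with error probability at most $\delta$, then
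\[
\E|I|\geq\frac{\nu a}{24h^2}\,t\ .
\]
\end{lemma}
\begin{proof}
Take $J$ uniformly at random of either size, condition on $I$, and read the positions of $I$ one at a time. Suppose that $\nu'\geq\nu/2$ positions are unread and that $a-r$ members of $J$ have been seen. The next position is in $J$ with probability $r/\nu'$ or $(r+h)/\nu'\leq1/2$, respectively. The Kullback--Leibler divergence of the first law from the second is at most their $\chi^2$ divergence, which is at most $4h^2/(\nu(r+1))$. When $|J|=a$,
\[
\E\frac1{r+1}=\frac{1}{(a+1)\binom{\nu}{\nu'}}\sum_{r\geq0}\binom{a+1}{r+1}\binom{\nu-a}{\nu'-r}\leq\frac{\nu+1}{(a+1)(\nu'+1)}\leq\frac2a\ .
\]
By the chain rule, the total divergence is $D\leq8h^2\E|I|/(\nu a)$. The two error probabilities of any test add up to at least $e^{-D}/2$ \cite[Chapter 2]{Tsy}. So $D\geq\ln(1/(4\delta))\geq t/3$.
\end{proof}

\subsection{The worst case}

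\begin{theorem}\label{thm:worst}
Let $\epsilon$ be smaller than a constant that depends on $p$. Suppose that every data set has an oracle of size $s$ that is $(\epsilon,\delta)$-accurate for each $Q$ with $|Q|\leq k$. With $z$ and $K$ as in Theorem~\ref{thm:centered},
\[
s=\Omega\bigl(k+K^{1-2/z}\epsilon^{-2}t\bigr)\ .
\]
If $d$ ranges over relaxed metrics with $\rho=2$, then $s=\Omega(k\epsilon^{-2}t)$.
\end{theorem}
\begin{proof}
Let $X$ have $k\geq2$ points. The queries $X$ and $X\setminus\{x\}$ look the same unless $x\in S$, and only the first has cost $0$. So $\Pr[x\in S]\geq1-2\delta$ for all $x$, and $s\geq3k/4$.

For the second term, take an integer $g\leq k$ and put $D=g^{1/p}$. Let $\nu\geq2s$ be a large multiple of $8$. The space is the shortest path metric of a graph with $g$ blocks, joined by very long edges. A block has $\nu$ data points of weight $1$, each joined to a hub by an edge of length $1$. For every subset $J$ of these points, it also has a vertex $q_J$. This vertex is joined to the points of $J$ by edges of length $D+1$, and to the other data points of the block by edges of length $D$.

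Some block contains at most $s/g$ stored points in expectation. Let $Q_J$ consist of the vertex $q_J$ of this block and the hubs of the other blocks. Then
\[
V(Q_J)=(2g-1)\nu+|J|\bigl((D+1)^p-D^p\bigr)=O(g\nu)\ ,
\]
and each member of $J$ adds at least $g/D$ to the cost. The oracle therefore tells $|J|=a=\nu/8$ from $|J|=a+h$, for some $h=\Theta(\epsilon D\nu)$. We have $h\leq a$ if $\epsilon D$ is below a suitable constant. Lemma~\ref{lem:count} then gives $s/g=\Omega(t/(\epsilon D)^2)$, that is,
\[
s=\Omega(g^{1-2/p}\epsilon^{-2}t)\ .
\]
We take $g=1$ when $p\leq2$, and the largest permitted $g$, which is $\Theta(K)$, when $p>2$.

For relaxed metrics, take $k$ blocks with the same vertices. Start from the ultrametric that equals $1$ among the data points and hub of a block, $k$ between all other pairs within a block, and $3k$ between blocks. Obtain $d$ by doubling the distances from each $q_J$ to the points of $J$. Then $d_{xy}\leq2\max\{d_{xu},d_{uy}\}$ for all $x,y,u$, and $V(Q_J)=(2k-1)\nu+k|J|$. The same argument applies with $h=\Theta(\epsilon\nu)$.
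\end{proof}

\subsection{Every data set}

We say that $X$ has {\em padding parameter} $\beta\geq1$ if, for every $r>0$, it has a random partition into parts of diameter at most $r$ with the following property: each $x$, with probability at least $1/2$, is at distance at least $r/\beta$ from all the other parts. One can always take $\beta=O(\log n)$ \cite{Bar}. One can take $\beta=O(D)$ in doubling dimension $D\geq1$ \cite{GKL}, and $\beta=O(1)$ for planar graph metrics \cite{KPR}.

Bounding the error of quadrature from below by functions with disjoint supports is a classical method (see \cite{CDMR}). The next lemma finds enough such supports.

\begin{lemma}\label{lem:bumps}
Let $\nu$ be the largest number of disjoint sets $B\subsetneq X$ with $V(X\setminus B)\geq\lambda$. Then $N(\lambda)=O(\beta^p(\nu+1))$.
\end{lemma}
\begin{proof}
Put $\mu=5^p\lambda$ and let $M$ attain $N(\mu)$. Since $N(\lambda)\leq|M|+V(M)/\lambda$, it suffices to bound these two terms.

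Suppose $|M|\geq2$. Let $r_m=\dist(m,M\setminus\{m\})$, and let $B_m$ be the open ball in $X$ of radius $r_m/2$ around $m$. These balls are disjoint. Every $x$ satisfies $r_m\leq2\dist(x,m)+2\dist(x,X\setminus B_m)$. By the choice of $M$, deleting $m$ raises the cost by at least $\mu$. Minkowski's inequality gives
\[
5\lambda^{1/p}\leq\Bigl(\sum_{x\in X_m}w_x(\dist(x,m)+r_m)^p\Bigr)^{1/p}\leq3V_m^{1/p}+2V(X\setminus B_m)^{1/p}\ .
\]
So each $m$ has $V_m\geq\lambda$ or $V(X\setminus B_m)\geq\lambda$. In all cases, $|M|\leq1+\nu+V(M)/\lambda$.

To bound $V(M)$, let $Y_i=\{x:2^i\leq\dist(x,M)<2^{i+1}\}$. For each $i$, draw a padded partition with $r=2^i/4$ and keep the parts that meet $Y_i$. The points of these parts have $\dist(x,M)\in[\frac342^i,\frac942^i]$. Hence the parts kept for indices of the same parity are disjoint, and they avoid $M$.

Adding to $M$ a point of a kept part $P$ divides the distance of each point of $P$ by at least $3$. The saving is at most $\mu$, so
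\[
V(X\setminus P)\leq\sum_{x\in P}w_xd_{xM}\leq\tfrac32\mu\ .
\]
On the other hand, with probability at least $1/2$, a point $x\in Y_i$ is at distance at least $\dist(x,M)/(8\beta)$ from the complement of its part. So for some outcome and some parity,
\[
\sum_PV(X\setminus P)\geq\frac{V(M)}{4(8\beta)^p}\ .
\]
The function $B\mapsto V(X\setminus B)$ is superadditive on disjoint sets. Collect the parts greedily into sets, ending a set when the values of its parts add up to at least $\lambda$. Each set, and the remainder, uses up at most $2\mu$ of the sum. Therefore $V(M)\leq8(8\beta)^p\mu(\nu+1)$.
\end{proof}

The reservoir sees only distances between data points, so its guarantee holds in every space that contains $X$. The first part of the next theorem uses one such space. It is $X^+=X\times[0,\infty)$, with the metric $\dist(x,y)+|a-b|$ between $(x,a)$ and $(y,b)$, and with the data at height $0$.

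\begin{theorem}[Instance lower bound]\label{thm:instance}
Let $X$ be any weighted data set with padding parameter $\beta$, and let $C,\lambda>0$.
\begin{enumerate}
\item[(i)] If an oracle of size $s$ is $(\epsilon,\delta)$-accurate for each $Q\subset X^+$ with $V(Q)\geq C$, then
\[
s+\epsilon^{-2}t=\Omega\bigl(N(\epsilon^2C/t)/\beta^p\bigr)\ .
\]
\item[(ii)] If a weighted sample $S$ gives each $Q\subseteq X$ with $V(Q)\geq\lambda$ a nonzero estimate with probability at least $1/2$, then $\E|S|+1=\Omega(N(\lambda)/\beta^p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B_1,\ldots,B_\nu$ be the sets of Lemma~\ref{lem:bumps}. For (ii), the estimate for $Q=X\setminus B_j$ is zero unless $S$ meets $B_j$. So $\E|S|\geq\nu/2$.

For (i), take $\lambda=\epsilon^2C/t$. Scale down $\dist(\cdot,X\setminus B_j)$ to a function $g_j$ with $\sum_xw_xg_j(x)^p=\lambda$. For nonempty $J\subseteq[\nu]$, the function $g_J=\max_{j\in J}g_j$ is $1$-Lipschitz. So the query $Q_J=\{(x,g_J(x)):x\in X\}$ has $\dist(x,Q_J)=g_J(x)$. As the supports are disjoint, $V(Q_J)=\lambda|J|$, and each stored point reveals the membership in $J$ of at most one fixed index.

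Put $a=\lceil\epsilon^{-2}t\rceil$ and $h=\lceil3\epsilon a\rceil\leq4\epsilon a\leq a$. All queries with $|J|\geq a$ cost at least $C$, and $(1-\epsilon)(a+h)>(1+\epsilon)a$. So the oracle tells $|J|=a$ from $|J|=a+h$. If $\nu\geq\max\{8a,2s\}$, Lemma~\ref{lem:count} gives
\[
s\geq\frac{\nu t}{384\epsilon^2a}\geq\frac{\nu}{768}\ .
\]
In all cases $\nu=O(s+\epsilon^{-2}t)$, and we conclude by Lemma~\ref{lem:bumps}.
\end{proof}

Part (i) matches Theorem~\ref{thm:oracle}. Part (ii) has no term $\epsilon^{-2}t$. It applies, with $\lambda=\epsilon^2C$, to any sample with the guarantee stated for the oracle of \cite{CCK}, namely an unbiased estimate with coefficient of variation at most $\epsilon\sqrt{\max\{1,C/V(Q)\}}$. Indeed, that coefficient is at most $1$ when $V(Q)\geq\lambda$, and the estimate is then nonzero with probability at least $1/2$ by the Cauchy--Schwarz inequality.

\section{Conclusion}

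For $k$-median and $k$-means, a sample that answers each cost query pays for the number of centroids and for the accuracy separately. Such a sample can be maintained on a stream by a reservoir that is told only how much memory it has. The size it needs on a given data set is read off from the facility location cost of that data set.

Three questions remain. Our instance bounds differ by the factor $\beta^p$, and we do not know a formula that is tight in all metric spaces. Our worst-case bound $\Omega(\epsilon^{-2}t)$ uses a general metric, so Euclidean space may allow somewhat smaller oracles. Finally, for $p>2$ we attain the optimal size offline, and have not shown that it can be attained in one pass.

\end{document}
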